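# Group Control by Partitioning under Consent Rules: An Asymptotically Tight Threshold at Twice the Quota

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the consent rule $f^{(s,t)}$, an individual who qualifies themselves needs $s-1$ further supporters to be socially qualified. In control by partitioning, an attacker splits the individuals into two parts. The rule is applied to each part, and then to the survivors. The destructive version of this attack is known to be NP-complete for $s\ge2$. We ask how far this hardness extends to instances in which the targets qualify themselves and have few supporters.

The limit is $(2-o(1))s$ supporters. If every target has at most $2s-5\sqrt{s\ln s}$ supporters, then a single partition disqualifies all targets, however many there are. In contrast, there are profiles with at most $2s-2-\lfloor\frac18\log_2(s-1)\rfloor$ supporters per individual in which no partition disqualifies everyone. At this bound, deciding whether such a partition exists is NP-complete for all fixed $s\ge2$ and $t\ge1$.

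A successful partition can also be hard to find where it is guaranteed to exist. If $s$ is part of the input and the attacker must additionally keep $s$ mutually supporting individuals qualified, then the search problem is PPAD-hard.

## Kurzzusammenfassung

Wir untersuchen Kontrolle durch Aufteilen für die *consent rule* $f^{(s,t)}$ mit $s\ge2$, wenn sich alle Zielpersonen selbst qualifizieren. Hat jede von ihnen höchstens $2s-5\sqrt{s\ln s}$ Unterstützer, so lassen sich alle zugleich disqualifizieren. Bei bis zu $2s-2-\lfloor\frac18\log_2(s-1)\rfloor$ Unterstützern ist das Entscheidungsproblem dagegen NP-vollständig. Gehört $s$ zur Eingabe und müssen zusätzlich $s$ einander unterstützende Personen qualifiziert bleiben, so ist die Suche nach einer Aufteilung selbst dort PPAD-schwer, wo ihre Existenz garantiert ist.

## 1 Introduction

Consider a society that admits an applicant as soon as $s-1$ fellow applicants vouch for them. To save time, the organizer divides the applicants between two panels, and those who pass their panel are reviewed once more in a joint session. At each step, only the endorsements of those present count. An organizer who wants to keep certain applicants out may choose the panels accordingly. How many endorsements do the applicants need before this can fail?

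This is a question about group identification [13], and the admission rule is a consent rule [19]. There is an easy sufficient condition. If $2s-1$ applicants all endorse each other, then $s$ of them share a panel and are admitted. Thus $2s-2$ supporters per individual can be enough.

One might expect a carefully designed profile to get by with far less. For the first stage this is true: by a construction of Thomassen [21], $s-1$ supporters per individual can guarantee that someone passes their panel. We show that the second stage changes the answer by a factor of two. No design saves more than $O(\sqrt{s\log s})$ supporters over the easy example, although a saving of order $\log s$ is possible.

### 1.1 Control by Partitioning

Yang and Dimitrov [22] introduced control by partitioning in group identification, with a constructive objective. Erdélyi, Reger and Yang [6] showed that the destructive problem is NP-complete for all $s\ge2$. Junker [11] introduced the exact and general problems. He proved them NP-complete for $s,t\ge2$ and left open the case of disqualifying everyone under $f^{(s,1)}$ [11, Theorem 5 and Tables 4–5]. He also proposed studying degree bounds on the qualification graph [11, Section 9], as well as instances whose constructive targets are already qualified [11, Section 10].

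We determine, up to lower-order terms, the smallest bound on the support of self-qualifying targets under which the destructive problem and its exact special case stay hard. Theorem 1 shows that every instance is a YES-instance up to $2s-5\sqrt{s\ln s}$ supporters. Theorem 2 shows NP-completeness at $2s-\Omega(\log s)$ supporters, and it includes the case left open in [11]. Theorem 3 shows that, with already qualified constructive targets and $s$ in the input, finding an attack can be PPAD-hard even though one always exists.

### 1.2 Related Work

Further work on attacks in group identification treats bribery [3], consecutive domains [23], and protective instances and new social rules [12]. We are not aware of earlier support thresholds for control by partitioning.

The first stage of the selection is related to majority colorings of digraphs. Kreutzer et al. [15] obtain such colorings from the local lemma when degrees are bounded in both directions. In our setting, an individual may support arbitrarily many others, so the local lemma does not apply directly. We first divide the individuals into layers, using weights similar to the Perron–Frobenius weights of Knox and Šámal [14]; see also [8]. Within a layer we round a mixed equilibrium, an idea familiar from Lipschitz games [2].

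Proposition 1 adapts the two-pass argument for the quasi-kernel theorem of Chvátal and Lovász [4]. Our examples use Thomassen's digraphs without even cycles [21], whose connection to two-colorings goes back to Seymour [20]. They also use the random tournaments of Erdős [7] and the device of attaching a gadget to every subset of a given size, as in [15, Lemma 5].

Hemaspaandra, Hemaspaandra and Menton [10] showed that, if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, there are election systems for which certain attacks are easy to decide but hard to find. Their systems are built for this purpose, whereas Theorem 3 concerns a standard rule. We reduce from the Pure-Circuit problem of Deligkas et al. [5]. Our basic gadget resembles the threshold games of Papadimitriou and Peng [18]. The additional difficulty is that the attacker may ignore first-stage constraints and rely on the second stage.

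### 1.3 Organisation

Sections 2 and 3 fix the notation and define the problems. Section 4 proves that individuals with few supporters can always be disqualified. Section 5 contains the examples and the NP-completeness result, and Section 6 treats the search problem. Section 7 lists the remaining questions.

## 2 Basic Notation and Social Rules

Let $N$ be a set of $n$ individuals. A *profile* is a map $\varphi:N\times N\to\{-1,1\}$, where $\varphi(b,a)=1$ means that $b$ qualifies $a$. The *supporters* of $a$ are the members of
$$S(a)=\{b\in N\setminus\{a\}:\varphi(b,a)=1\}.$$
A profile is *reflexive* if everyone qualifies themselves. We describe reflexive profiles by listing the sets $S(a)$.

### 2.1 Definitions

The consent rule $f=f^{(s,t)}$ selects a subset $f(T,\varphi)$ of each $T\subseteq N$. A member $a\in T$ with $\varphi(a,a)=1$ is selected exactly when at least $s$ members of $T$ qualify $a$. A member with $\varphi(a,a)=-1$ is selected exactly when fewer than $t$ members of $T$ disqualify $a$. Throughout, $s\ge2$, $t\ge1$ and
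$$d=s-1.$$

We view a partition $(U,N\setminus U)$ as a coloring in which $U$ is *red* and $N\setminus U$ is *blue*. The members of $V=f(U,\varphi)\cup f(N\setminus U,\varphi)$ *survive*, and the members of $f(V,\varphi)$ *win*. For an individual $a$ who qualifies themselves, this means:

- $a$ survives if and only if at least $d$ supporters of $a$ have the color of $a$;
- $a$ wins if and only if $a$ survives and at least $d$ supporters of $a$ survive.

In reflexive profiles, $t$ plays no role. The customary condition $s+t\le n+2$ can be met in our constructions by adding individuals who neither have supporters nor support anyone.

### 2.2 Example

**Example 1.** Let $s=2$ and take the reflexive profile with $S(a_2)=\{a_1\}$, $S(a_3)=\{a_2\}$ and $S(a_1)=\{a_3\}$. Two of the three individuals always share a color, so every partition has a survivor. For $U=\{a_1,a_2\}$, the only survivor is $a_2$. Since $a_1$ does not survive, nobody wins.

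## 3 Problem Definitions

| $f$-Group Control by Partitioning of Individuals (GCPI) | |
|---|---|
| **Given:** | Individuals $N$, a profile $\varphi$, and disjoint sets $A^+,A^-\subseteq N$. |
| **Question:** | Is there a partition under which everyone in $A^+$ wins and nobody in $A^-$ wins? |

We call such a partition *successful*. The destructive variant (DGCPI) requires $A^+=\emptyset$, and the exact variant (EGCPI) requires $A^+\cup A^-=N$. All three problems are in NP.

We call $A^+$ *self-sustaining* if each of its members qualifies themselves and has at least $d$ supporters in $A^+$. The empty set is self-sustaining. If a self-sustaining set is monochromatic, then all its members win.

Instances with a nonempty self-sustaining $A^+$ are *protective* in the sense of [12], since $A^+$ is qualified before the attack. They occur in Corollary 1 and Theorem 3. The immunity results of [11] exclude them by convention.

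Table 1 summarizes our results.

| Bound on the supporters of each member of $A^-$ | Result | Reference |
|---|---|---|
| $\lceil 3(s-1)/2\rceil-1$ | always YES; partition found in time $O(n^2)$ | Proposition 1 |
| $2s-5\sqrt{s\ln s}$ | always YES | Theorem 1 |
| $2s-\max\{s^\gamma,5\sqrt{s\ln s}\}$, for fixed $\gamma<1$ | always YES; search is PPAD-hard ($s$ in the input, $A^+\neq\emptyset$) | Theorem 3 |
| $2s-2-\lfloor\frac18\log_2(s-1)\rfloor$ | NP-complete for every fixed $s\ge2$, even if $A^-=N$ | Theorem 2 |

*Table 1: Results for $f^{(s,t)}$-GCPI when $A^+$ is self-sustaining and all members of $A^-$ qualify themselves.*

## 4 Targets with Few Supporters

In this section, $A^-$ is a set of individuals who qualify themselves. Nothing is assumed about the other individuals.

### 4.1 A greedy attack

We begin with a simple algorithm that shows how the second stage helps the attacker.

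**Proposition 1.** *Suppose that every member of $A^-$ qualifies themselves and has at most $\lceil3d/2\rceil-1$ supporters. Then every coloring of $N\setminus A^-$ can be extended, in time $O(n^2)$, to a coloring under which nobody in $A^-$ wins.*

**Proof.** Let $k=\lceil d/2\rceil-1$. Each target has at most $d+k$ supporters, and $2k<d$.

Start with $Q=\emptyset$ and go through $A^-$ in any order. Add $a$ to $Q$ if at most $k$ supporters of $a$ are in $Q$ at that moment. Color $A^-\setminus Q$ arbitrarily. Then go through $Q$ in reverse order, and give each $a$ a color that occurs on at most half of the supporters of $a$ colored so far.

When $a\in Q$ is colored, the number $j$ of uncolored supporters of $a$ is at most $k$. So in the end at most
$$j+\frac{d+k-j}{2}\le\frac{d+2k}{2}<d$$
supporters share the color of $a$. Hence nobody in $Q$ survives. Every other target has at least $k+1$ supporters in $Q$, and thus at most $d-1$ surviving supporters. ∎

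The bound is exactly optimal if the colors outside $A^-$ are prescribed (see Observation 1 below). To go further, we arrange that all survivors have the same color.

### 4.2 An attack up to almost twice the quota

We first sort the targets into levels.

**Lemma 1.** *Let $\Delta\ge1$ be an integer with $|S(a)|\le\Delta$ for all $a\in A^-$. There is a map $\lambda:A^-\to\mathbb Z$ with the following properties.*

1. *If $a,b\in A^-$ and $b\in S(a)$, then $\lambda(b)\le\lambda(a)+1$.*
2. *Each $b\in A^-$ supports fewer than $8\Delta^3$ individuals $a\in A^-$ with $\lambda(a)\le\lambda(b)+1$.*

**Proof.** Let $q=2\Delta$. Let $W_k(b)$ count the sequences $a_0,\dots,a_k=b$ in $A^-$ with $a_{i+1}\in S(a_i)$ for all $i<k$. Since $W_k(b)\le n\Delta^k$, the weight
$$w(b)=\sum_{k\ge0}q^{-k}W_k(b)$$
is finite and positive. It satisfies $w(b)=1+\frac1q\sum_{a\in A^-:\,b\in S(a)}w(a)$.

Define $\lambda(a)$ by $q^{-\lambda(a)}\le w(a)<q^{1-\lambda(a)}$. Then
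$$\sum_{a\in A^-:\,b\in S(a)}q^{-\lambda(a)}<q\,w(b)<q^{2-\lambda(b)}.$$
Each term on the left is smaller than $q^{2-\lambda(b)}$, which gives the first property. A term with $\lambda(a)\le\lambda(b)+1$ is at least $q^{-\lambda(b)-1}$. Hence there are fewer than $q^3$ such terms. ∎

**Theorem 1.** *Let $s\ge2$ and $t\ge1$. Suppose that every member of $A^-$ qualifies themselves and has at most $2s-5\sqrt{s\ln s}$ supporters. Then there is a coloring under which all of $N\setminus A^-$ is red and nobody in $A^-$ wins.*

**Proof.** Let $\Delta=\lfloor2s-5\sqrt{s\ln s}\rfloor$. If $\Delta<d$, then no target can survive and we color everyone red. This covers $2\le s\le100$, because the concave function $25\ln s-(s+1)^2/s$ is positive at $s=2$ and at $s=100$.

So assume that $s>100$ and $\Delta\ge d$. Then
$$2d-\Delta\ge5\sqrt{s\ln s}-2\ge4.9\sqrt{s\ln s},$$
while $2\Delta\ln(44\Delta^4)\le4s\ln(704s^4)\le22s\ln s$. Thus $\eta=d-\Delta/2$ is positive and
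$$2\exp(-2\eta^2/\Delta)\le\frac1{22\Delta^4}.\tag{1}$$

Take $\lambda$ from Lemma 1, and call a target $a$ *even* or *odd* according to the parity of $\lambda(a)$. Define the layers
$$L_j=\{a\in A^-:\lambda(a)\in\{2j,2j+1\}\}.$$
We color $N\setminus A^-$ red and then color the nonempty layers in increasing order of $j$. For $a\in L_j$, let $\operatorname{red}(a)$ be the number of red supporters of $a$ who do not lie in a later layer.

*Fact 1.1: Given any coloring of the earlier layers, $L_j$ can be colored so that $\operatorname{red}(a)<d$ for each red $a\in L_j$, and $\operatorname{red}(a)>\Delta-d$ for each blue $a\in L_j$.*

Let $c_a$ be the number of supporters of $a$ who are already red. For $p\in[0,1]^{L_j}$, put
$$\mu_a(p)=c_a+\sum_{b\in S(a)\cap L_j}p_b.$$
By Brouwer's theorem, the map with coordinates
$$p_a\mapsto\min\{1,\max\{0,\,p_a+\Delta/2-\mu_a(p)\}\}$$
has a fixed point $p$. At this point,
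$$p_a>0\ \Rightarrow\ \mu_a\le\Delta/2,\qquad p_a<1\ \Rightarrow\ \mu_a\ge\Delta/2.\tag{2}$$

Color each $a\in L_j$ red with probability $p_a$, independently. Let $E_a$ be the event $|\operatorname{red}(a)-\mu_a|\ge\eta$. By Hoeffding's inequality [9] and (1), it has probability at most $1/(22\Delta^4)$.

The event $E_a$ is determined by the colors of at most $\Delta$ members of $L_j$. By Lemma 1, each of them supports fewer than $8\Delta^3$ members of $L_j$. So $E_a$ is mutually independent of all but at most $8\Delta^4-1$ of the other events.

The local lemma [1] states that events of probability at most $\pi$, each mutually independent of all but $D$ others, can all be avoided with positive probability if $e\pi(D+1)\le1$. It applies because $8e/22<1$. Fix an outcome of positive probability that avoids every $E_a$.

If $a$ is red in this outcome, then $p_a>0$, and (2) gives $\operatorname{red}(a)<\Delta/2+\eta=d$. If $a$ is blue, then $p_a<1$, and (2) gives $\operatorname{red}(a)>\Delta/2-\eta=\Delta-d$. This proves Fact 1.1.

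Color all layers in this way and consider a target $a$.

*Case 1: $a$ is blue.* Then $a$ has more than $\Delta-d$ red supporters and hence fewer than $d$ blue ones. So $a$ does not survive. Since only targets are blue, all survivors are red.

*Case 2: $a$ is red and even.* By Lemma 1, no supporter of $a$ lies in a later layer. So $a$ has fewer than $d$ red supporters and does not survive.

*Case 3: $a$ is red and odd.* By Lemma 1, every supporter of $a$ in a later layer is even, and so does not survive by Cases 1 and 2. All surviving supporters of $a$ are therefore counted by $\operatorname{red}(a)<d$. So $a$ does not win. ∎

The set $A^+$ is entirely red in this coloring, which gives the following consequence.

**Corollary 1.** *Every instance of $f^{(s,t)}$-GCPI in which $A^+$ is self-sustaining and $A^-$ is as in Theorem 1 is a YES-instance.*

## 5 Profiles That Resist Partitioning

We now show that the factor $2$ in Theorem 1 is optimal, and that the subtracted term cannot be replaced by a constant. All profiles in this section are reflexive, and we put
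$$\sigma=\lfloor\tfrac18\log_2d\rfloor.$$

### 5.1 Building blocks

Thomassen [21] proved that, for every $k$, there is a finite loopless digraph with minimum out-degree at least $k$ and no directed cycle of even length.

**Lemma 2.** *For every $k\ge0$, there is a profile $T_k$ in which everyone has exactly $k$ supporters and, under every coloring, someone has the same color as all their supporters.*

**Proof.** Let $T_0$ be a single individual. For $k\ge1$, take Thomassen's digraph and choose $k$ out-neighbors of each vertex as its supporters. If everyone had a supporter of the other color, then following such supporters would produce an even directed cycle. ∎

**Observation 1.** *Proposition 1 fails for every $d\geq 1$ if $\lceil3d/2\rceil$ supporters are allowed.*

**Proof.** Take two groups of $s$ mutually supporting individuals, one colored red and one blue. All of them survive. Let $A^-$ be a copy of $T_{\lfloor d/2\rfloor}$, and give each target $\lceil d/2\rceil$ further supporters from each group. By Lemma 2, some target has $d$ supporters of their own color. This target also has at least $d$ surviving supporters, and so wins. ∎

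A *tournament* is a profile in which, of any two individuals, exactly one supports the other. The next lemma is the argument of Erdős [7].

**Lemma 3.** *If $\sigma\ge1$, there is a tournament $W$ on $d$ individuals such that, for every $Z\subseteq W$ with $|Z|\le4\sigma-2$, someone in $W\setminus Z$ has no supporter in $Z$.*

**Proof.** It suffices to treat sets of size $g=4\sigma-2$. We have $2^{-g}\ge4/\sqrt d$ and $g\le d/2$. A uniformly random tournament therefore fails with probability at most
$$d^g(1-2^{-g})^{d-g}\le\exp\!\Big(\frac{(\ln d)^2}{2\ln2}-2\sqrt d\Big).$$
This is less than $1$, since $\ln d\le(4/e)d^{1/4}$. ∎

Our main gadget turns survivors into a winner. Let $H$ be a set of $d$ individuals. A *trap on $H$* is a set $X$ of new individuals who support nobody outside $X$, whose supporters lie in $X\cup H$, and for which the following hold.

- **(T1)** If $H$ is monochromatic and all members of $H$ survive, then someone in $X$ wins.
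- **(T2)** If $H$ is monochromatic and no member of $H$ survives, then $X$ can be colored so that nobody in $X$ wins.

**Lemma 4.** *There is a trap whose size depends only on $s$ and whose members have at most $2d-\sigma$ supporters each.*

**Proof.** By symmetry, we may assume in both properties that $H$ is red. The trap contains a set $B$ of $d$ individuals with $S(b)=H$ for all $b\in B$. If all of $H$ survives, then any red member of $B$ wins. So for (T1) we may assume that $B$ is blue. A blue member of $B$ does not survive.

*Case 1: $\sigma=0$.* Add one individual $y$ with $S(y)=H\cup B$. In (T1), $y$ has $d$ supporters of each color and $d$ surviving supporters, so $y$ wins. For (T2), color $B$ blue. Then no supporter of $y$ survives.

*Case 2: $\sigma\ge1$.* Fix $H_0\subseteq H$ with $|H_0|=d-\sigma$, and add the following individuals.

- Take disjoint copies $W_1,\dots,W_d$ of the tournament from Lemma 3. A member with $k$ supporters inside their copy is also supported by $H_0$ and by $d-k$ members of $B$.
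- For every $Y\subseteq W_1\cup\dots\cup W_d$ with $|Y|=d-\sigma$, take a copy $T^Y$ of $T_\sigma$. Its members are also supported by $H_0\cup Y$.

Each of these individuals has exactly $2d-\sigma$ supporters.

For (T2), color all $W_i$ red and the rest of the trap blue. The blue members have at most $\sigma<d$ blue supporters and do not survive. Hence all surviving supporters of a member of $W_i$ lie in $W_i$, and there are at most $d-1$ of them. Nobody in the trap wins.

For (T1), suppose that nobody in the trap wins. We first show that every $W_i$ contains a blue survivor. Assume that $W_i$ does not, and let $Z$ be its set of red members. Every blue member of $W_i$ has a supporter in $Z$, since otherwise they would have $d$ blue supporters. Lemma 3 gives $|Z|\ge4\sigma-1$.

In any tournament, at most $2\sigma-1$ individuals have fewer than $\sigma$ supporters. Indeed, if there are $m$ of them, then $\binom m2\le m(\sigma-1)$. Let $R$ consist of the members of $Z$ with at least $\sigma$ supporters in $Z$. Applying the bound to $Z$ gives $|R|\ge2\sigma$. Every member of $R$ survives, because $H_0$ supplies $d-\sigma$ further red supporters. Applying the bound to $R$ gives a member of $R$ with at least $\sigma$ supporters in $R$. Together with $H_0$, this individual has $d$ surviving supporters and wins, a contradiction.

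So there is a set $Y$ of $d-\sigma$ blue survivors in $W_1\cup\dots\cup W_d$. By Lemma 2, some $a\in T^Y$ shares their color with their $\sigma$ supporters in $T^Y$. Either $H_0$ or $Y$ supplies $d-\sigma$ more supporters of that color, so $a$ survives. All $2(d-\sigma)\ge d$ members of $H_0\cup Y$ survive as well. Thus $a$ wins, which is again a contradiction. ∎

**Example 2.** Take $2d-1$ disjoint copies of $T_d$, and attach a separate trap to every $d$-element subset of their union. Everyone has at most $2d-\sigma$ supporters. Under every coloring, each copy contains a survivor, and $d$ of these survivors share a color. By (T1), someone wins.

### 5.2 Disqualifying everyone is NP-complete below twice the quota

**Theorem 2.** *For all fixed $s\ge2$ and $t\ge1$, $f^{(s,t)}$-EGCPI and $f^{(s,t)}$-DGCPI are NP-complete, even if $A^-=N$, the profile is reflexive, and every individual has at most $2s-2-\lfloor\frac18\log_2(s-1)\rfloor$ supporters.*

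**Proof.** We reduce from two-coloring of 3-uniform hypergraphs, which is NP-complete [16]. Given a family $\mathcal F$ of three-element subsets of a set $\Omega$, this problem asks for a two-coloring of $\Omega$ with no monochromatic member of $\mathcal F$.

We first describe how to *link* two distinct individuals $a$ and $a'$. Take $2d-1$ disjoint copies of $T_{d-1}$, and let $a$ and $a'$ support all their members. Attach a separate trap to every $d$-element subset of the union of the copies. The members of the copies have $d+1\le2d-\sigma$ supporters. No new individual supports anyone outside the link.

*Fact 2.1: The new individuals of a link can be colored so that none of them wins if and only if $a$ and $a'$ have the same color.*

If the colors differ, then by Lemma 2 each copy contains someone with $d$ supporters of their own color. Among these survivors, $d$ share a color, and (T1) yields a winner. If $a$ and $a'$ have the same color, give all copies the other color. Their members then have only $d-1$ supporters of their own color, so none survives. By (T2), the traps can be colored without a winner. This proves Fact 2.1.

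Now create an individual $a_x$ without supporters for each $x\in\Omega$. For each $F=\{x,y,z\}\in\mathcal F$, create:

- a set $C_F$ of $d$ individuals without supporters, each linked to $a_x$;
- a set $C'_F$ of $d$ individuals with supporter set $C_F$, each linked to $a_y$;
- an individual $c_F$ with supporter set $C'_F$, linked to $a_z$.

Set $A^+=\emptyset$ and $A^-=N$. For fixed $s$ and $t$, the construction takes polynomial time, and everyone has at most $2d-\sigma$ supporters. Each $c_F$ is socially qualified before the attack.

($\Rightarrow$) Suppose that $\Omega$ has a coloring with no monochromatic member of $\mathcal F$. Give $a_x$ and everyone linked to $a_x$ the color of $x$, and color the links using Fact 2.1. The individuals $a_x$ and the members of $C_F$ do not survive, so nobody in $C'_F$ wins. If $x$ and $y$ have different colors, then no supporter of $c_F$ survives. Otherwise $y$ and $z$ have different colors, and $c_F$ does not survive. So nobody wins.

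($\Leftarrow$) Suppose that nobody wins under some coloring. By Fact 2.1, linked individuals have the same color. If $a_x,a_y,a_z$ had the same color for some $F=\{x,y,z\}\in\mathcal F$, then $c_F$ and all of $C'_F$ would survive, and $c_F$ would win. Hence the colors of the individuals $a_x$ solve the hypergraph instance. ∎

Theorem 1 and Example 2 together locate the threshold.

**Corollary 2.** *For $s\ge2$, let $\Delta^*(s)$ be the least $\Delta$ for which some reflexive profile with at most $\Delta$ supporters per individual has a winner under every partition. Then*
$$2s-5\sqrt{s\ln s}<\Delta^*(s)\le2s-2-\lfloor\tfrac18\log_2(s-1)\rfloor.$$
*In particular, $\Delta^*(s)/s\to2$ and $2s-\Delta^*(s)\to\infty$ as $s\to\infty$.*

## 6 Finding the Partition

The proof of Theorem 1 uses Brouwer's theorem and gives no efficient algorithm. We now show that, in the generality of Corollary 1, a polynomial-time algorithm would solve every problem in the class PPAD [17] in polynomial time.

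### 6.1 An auxiliary problem

An instance of **Pure-Circuit** consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. The task is to give each node a value in $\{0,1,\bot\}$ such that all gates are satisfied.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [5, Theorem 2.1].

We turn an instance into a *network*, in which each node has type $1$ or $2$ and has one or two other nodes as inputs. The output of a NOR gate gets type $1$ and keeps its two inputs. For each PURIFY gate with input $x$ and outputs $v,w$, we add two new nodes $x_1,x_2$ and use the following types and inputs.

| Node | $x_1$ | $x_2$ | $v$ | $w$ |
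|---|---|---|---|---|
| Type | 1 | 2 | 2 | 1 |
| Inputs | $x$ | $x$ | $x_1$ | $x_1,x_2$ |

A *state* assigns numbers $0\le r_v\le z_v$ to each node $v$. Let $R_v$ and $Z_v$ be the sums of $r$ and $z$ over the inputs of $v$. The state is *valid with cutoffs* $0\le\alpha_0<\alpha_1<\alpha_2$ if every node $v$, of type $i$, satisfies the following.

- **(V1)** If $Z_v\le\alpha_{i-1}$, then $r_v\ge\alpha_2$.
- **(V2)** If $R_v\ge\alpha_i$, then $z_v\le\alpha_0/2$.
- **(V3)** If $Z_v\ge\alpha_i$, then $r_v=z_v$.

**Lemma 5.** *Given a valid state, assign $1$ to the nodes with $r_v\ge\alpha_2$, assign $0$ to those with $z_v\le\alpha_0/2$, and assign $\bot$ to the rest. This solves the Pure-Circuit instance.*

**Proof.** The assignment is well defined because $r_v\le z_v$. If all inputs of a node $v$ are $0$, then $Z_v\le\alpha_0$, and $v$ is $1$ by (V1). If some input is $1$, then $R_v\ge\alpha_2$, and $v$ is $0$ by (V2). So all NOR gates are satisfied, and each PURIFY gate copies an input in $\{0,1\}$ to both outputs.

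It remains to show that one output of each PURIFY gate is in $\{0,1\}$. If $z_x\le\alpha_1$, then $x_2$ is $1$ by (V1), so $w$ is $0$. Otherwise (V3) gives $r_{x_1}=z_{x_1}$. If this number is at most $\alpha_1$, then $v$ is $1$ by (V1). If it is larger, then $w$ is $0$ by (V2). ∎

### 6.2 The search problem is PPAD-hard

If we encode the network only once, the attacker can let some individuals survive and remove them in the second stage. We therefore substitute copies of the network for each of its own nodes. Either the attacker solves one of the copies, or the survivors they create solve the outer network.

**Theorem 3.** *Fix $0<\gamma<1$ and $t\ge1$, and let $s$ be part of the input. Consider the instances of $f^{(s,t)}$-EGCPI in which the profile is reflexive, $A^+$ consists of $s$ mutually supporting individuals, and everyone has at most*
$$2s-\max\{s^\gamma,\,5\sqrt{s\ln s}\}$$
*supporters. Every such instance has a successful partition, but finding one is PPAD-hard.*

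**Proof.** Existence follows from Corollary 1. For hardness, take a Pure-Circuit instance whose network has $m$ nodes. Fix an integer $c\ge\max\{3,\gamma/(1-\gamma)\}$ and put
$$u=(20001m)^c,\qquad d=20000mu,\qquad s=d+1.$$
Then $s\le(20001m)^{c+1}$, so $u\ge s^\gamma$ and $u\ge s^{3/4}$. Since $s\ge20000^4$, we also have $s^{3/4}\ge5\sqrt{s\ln s}$. It is therefore enough to give everyone at most $2d-u$ supporters.

*Construction.* Each of the $s$ members of $A^+$ is supported by exactly the other $d$. Add a set $B$ of $2d$ individuals, each supported by $d$ members of $A^+$.

Every further individual has an *input set* $I$, disjoint from $A^+\cup B$, and an integer *threshold* $\theta$, where $|I|\le d$ and $u\le\theta\le d$. Their supporters are the members of $I$, together with $d-\theta$ members of $A^+$ and $d+\theta-u-|I|$ members of $B$. These are exactly $2d-u$ supporters.

A *copy of scale $h$ with side input $E$* has a *block* of $252u$ individuals for each node $v$ of the network. Their threshold is $4h$ if $v$ has type $1$, and $6h$ if $v$ has type $2$. Their input set consists of $E$ and the blocks of the inputs of $v$ in the same copy. We create the following disjoint copies.

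- For each node $x$, let $P_x$ be the union of $36$ copies. Their scale is $u$ if $x$ has type $1$, and $6u$ if $x$ has type $2$. Their side input is the union of the sets $P_y$ over the inputs $y$ of $x$.
- For each block $Y$ in some $P_x$, create a *guard copy* of scale $36u$ with side input $Y$.

Every input set has at most $2\cdot36\cdot252mu+2\cdot252u\le d$ members, and every threshold lies between $4u$ and $216u$. There are $O(m^3u)$ individuals, which is polynomial in $m$. Finally, set $A^-=N\setminus A^+$.

*Analysis.* Fix a successful coloring. All members of $A^+$ survive, so $A^+$ is monochromatic, say red. A red member of $B$ would win. Hence $B$ is blue, and no member of $B$ survives. Counting supporters now gives the following.

*Fact 3.1: Consider an individual with threshold $\theta$ whose input set has $z$ red members. If they are red, they survive exactly when $z\ge\theta$. If they are blue, they survive exactly when $z\le\theta-u$. If they survive, they win exactly when at least $\theta$ members of the input set survive.*

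Call a block *starved* if its input set has at most $\theta-u$ red members. Call a copy of scale $h$ *faithful* if

1. its side input has at most $h$ red members,
2. each of its starved blocks has at least $6h$ red members, and
3. each of its blocks has at most $h$ red survivors.

*Fact 3.2: In a faithful copy, let $r_v=z_v$ be the number of red members of the block of $v$. This state is valid with cutoffs $(2h,4h,6h)$.*

To see this, let $v$ have type $i$, so that its block has threshold $\alpha_i=\alpha_{i-1}+2h$. If $Z_v\le\alpha_{i-1}$, then the input set has at most $\alpha_{i-1}+h\le\alpha_i-u$ red members. The block is starved, and condition 2 gives (V1). If $R_v\ge\alpha_i$, then all red members of the block survive, and condition 3 gives (V2). Condition (V3) holds by definition. This proves Fact 3.2.

Now assume that no copy is faithful.

*Fact 3.3: Every starved block $Y$ in a set $P_x$ has at least $36u$ red members.*

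Otherwise $Y$ has more than $216u$ blue members, all of whom survive. The members of the guard copy of $Y$ have thresholds at most $216u$, so any survivor among them would win. Hence none of them survives. In particular, every starved block of the guard copy is entirely red, and so has $252u\ge6\cdot36u$ red members. The side input $Y$ has fewer than $36u$ red members. Thus the guard copy is faithful, a contradiction. This proves Fact 3.3.

For each node $x$, let $z_x$ be the number of red members of $P_x$, and let $r_x$ be the number of red survivors in $P_x$. We claim that this state is valid with cutoffs $(0,6u,36u)$.

Let $x$ have type $i$, and let $h$ be the scale of the copies in $P_x$. Then $\alpha_{i-1}\le h$ and $\alpha_i=6h$. The side input of these copies has $Z_x$ red members, of whom $R_x$ survive.

- Suppose that $Z_x\le\alpha_{i-1}$. Each copy in $P_x$ satisfies condition 1, and it satisfies condition 2 by Fact 3.3. So each violates condition 3 and contains more than $h\ge u$ red survivors. Hence $r_x\ge36u$, which is (V1).
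- Suppose that $R_x\ge6h$. All thresholds in $P_x$ are at most $6h$, so any red member of $P_x$ would win by Fact 3.1. Hence $z_x=0$, which is (V2).
- Suppose that $Z_x\ge6h$. Then every red member of $P_x$ survives, which is (V3).

We have described polynomially many candidate states: one for each copy, and one for the sets $P_x$. At least one of them is valid. They can be computed from the coloring and tested in polynomial time, and Lemma 5 turns a valid one into a solution of the Pure-Circuit instance. ∎

## 7 Conclusion

For targets who qualify themselves, consent rules begin to resist destructive control by partitioning at $(2-o(1))s$ supporters. Up to $2s-5\sqrt{s\ln s}$ supporters, the attack is always possible. At $2s-\Omega(\log s)$ supporters it can fail, and deciding whether it does is NP-complete. For protective instances with $s$ in the input, finding the attack is PPAD-hard even in a range where the answer is always YES.

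We have not determined the second-order term: $2s-\Delta^*(s)$ lies between $\Omega(\log s)$ and $O(\sqrt{s\log s})$. We also do not know whether NP-completeness begins exactly at $\Delta^*(s)$ for every $s$.

For future research, it would be interesting to know whether the search problem remains hard for a fixed quota in the range of Theorem 1, and whether a polynomial-time attack can improve on the factor $3/2$ of Proposition 1. One could also ask for the corresponding threshold when the attacker may form more than two parts.
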